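# Multi-Agent Path Finding and Two-Goal Task Assignment and Path Finding Are NP-Hard to Approximate Within a Nearly Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether bounded-suboptimal multi-agent path finding (MAPF) is possible in polynomial time. We use the standard model on an undirected graph $G=(V,E)$, in which agents may follow one another and rotate along cycles, and remain at their goals. Earlier inapproximability factors for makespan were small constants such as $4/3$. We prove that both makespan and flowtime are NP-hard to approximate within a factor $\Omega(\log|V|/\log\log|V|)$. The hard instances are fully occupied graphs of polylogarithmic degree. For flowtime, a second reduction gives the same order of hardness on three-layer grid maps of maximum degree three, unless NP = ZPP. All results also hold for multi-goal task assignment and path finding (MG-TAPF) with two goal locations per task.

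## I. Introduction

The multi-agent path finding (MAPF) problem [1] models fleets of robots that share a map, as in an automated warehouse. It asks for collision-free paths that take the agents to their goal locations. The usual objectives are the makespan (the largest finish time) and the flowtime (the sum of the finish times). Zhong, Li, Koenig and Ma [2] introduced the multi-goal task assignment and path finding (MG-TAPF) problem, in which the planner also decides which agent executes which sequence of goal locations.

Both problems are NP-hard to solve optimally. A common response is a bounded-suboptimal algorithm, such as ECBS [3] or ECBS-TA-MLA [2], which returns a solution whose cost is at most a chosen factor $\omega$ times the optimum. These algorithms have no polynomial bound on their runtime, and the known hardness results explain this only for small $\omega$. For two goal locations per task, the results in [2] cover $\omega<4/3$ for makespan and $\omega=1$ for flowtime. They leave open whether $\omega=2$, or $\omega=100$, can be guaranteed in polynomial time.

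We show that, on general graphs, no constant factor can be guaranteed for either problem or either objective unless P = NP.

### A. Background and Related Work

**MAPF:** Solvability on undirected graphs can be decided in polynomial time [4], [5]. Optimization is NP-hard [6], [7], even on grids with obstacles [8] and on trees [9]. Ma et al. [10] showed that makespan is NP-hard to approximate within any factor below $4/3$. A recent overview [12] records this bound and a bound of $3/2$ for two teams of agents, due to Tan and Grastien [11]. We know of no published result that excludes all constant factors for makespan or flowtime in the standard model. Makespan does have a constant-factor approximation on rectangular grids without obstacles [13].

**TAPF and MG-TAPF:** If every task has one goal location and any agent may execute any task, then makespan can be minimized in polynomial time [14], while flowtime minimization is NP-hard [12]. The hardness proofs for two goal locations in [2] turn each start and goal pair of a MAPF instance into a task. We use the same translation. It need not preserve approximate costs, so we prove our lower bounds for arbitrary task assignments.

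**Hardness of approximation:** We start from probabilistically checkable proofs with small error [15]–[17]. We make them regular with expanders, a method due to Papadimitriou and Yannakakis [18] and developed for small error by Hirahara and Moshkovitz [19]. The use of large girth to confine short paths to intended routes comes from Andrews' hardness proof for buy-at-bulk network design [20]. Our second reduction also follows his plan of sharing costly edges at random among routes. Paying once for all edges with a common label is the cost structure of labeled connectivity problems [21]. Undoing a sequence of moves to restore bystanders is standard in pebble motion [4].

### B. Contributions

We prove that makespan and flowtime are NP-hard to approximate within $\Omega(\log|V|/\log\log|V|)$, for MAPF and for MG-TAPF with two goal locations per task. For every constant $\omega\ge2$, the factor $\omega$ is already NP-hard on graphs of maximum degree $\omega^{O(1)}$. Thus, a second goal location per task takes makespan minimization from an exact polynomial-time algorithm to no constant-factor approximation, unless P = NP.

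The main idea is that a long, fully occupied cycle acts as a conveyor belt. Rotating it advances agents at many distant places at once. We build one belt for each value of each variable of a constraint system. Every cycle that can advance these agents passes through a small set of locations, so only a few belts can move at a time. A fast solution must therefore select few values that together satisfy many constraints.

This reduction uses full occupancy and growing degrees. A second, randomized reduction shows that flowtime needs neither. It gives the same order of hardness on three-layer grid maps of maximum degree three, unless NP = ZPP.

## II. Problem Definition

A MAPF instance consists of a simple undirected graph $G=(V,E)$ and $m$ agents with distinct start locations $s_i\in V$ and distinct goal locations $g_i\in V$. In each timestep, every agent waits or traverses an edge. Two agents may neither occupy the same location at the same time (a *vertex collision*) nor traverse an edge in opposite directions in the same timestep (an *edge collision*).

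A *solution* consists of collision-free paths on which every agent eventually stays at its goal forever. The *finish time* $T_i$ is the earliest time from which agent $i$ does so. The *makespan* is $\max_iT_i$, and the *flowtime* is $\sum_iT_i$.

An MG-TAPF instance has $m$ *tasks* in place of the goals. Each task is a sequence of locations. A solution assigns the tasks to the agents one-to-one. Each agent visits the locations of its task in order and eventually stays at the last one.

The *two-goal version* of a MAPF instance has the same graph and starts, and the tasks $\langle s_i,g_i\rangle$. Every MAPF solution solves the two-goal version at the same cost. We therefore prove upper bounds on the cost for the MAPF instance and lower bounds for its two-goal version. Both bounds then hold for both problems.

An $\omega$-approximation algorithm returns, for every solvable instance, a solution of cost at most $\omega$ times the optimum. Its behavior on unsolvable instances is irrelevant here, since we can stop it at its time bound and check its output.

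An instance is *fully occupied* if $m=|V|$. Each timestep then permutes $V$, and the permutation has no cycle of length two. Hence, a timestep rotates each of some vertex-disjoint cycles of $G$ by one position. Conversely, any such set of rotations is collision-free.

A *three-layer grid map* is a finite induced subgraph of the grid on $\mathbb Z^2\times\{0,1,2\}$. Logarithms are to base two.

## III. Complexity

### A. Main Results

Each of the following theorems holds for MAPF and for MG-TAPF with exactly two goal locations per task.

**Theorem 1.** *There is a constant $\kappa>0$ such that makespan and flowtime are each NP-hard to approximate within a factor of $\kappa\log|V|/\log\log|V|$, even on fully occupied graphs of maximum degree $(\log|V|)^{O(1)}$.*

**Theorem 2.** *For every constant $\omega\ge2$, makespan and flowtime are each NP-hard to approximate within a factor of $\omega$ on fully occupied graphs of maximum degree $\omega^{O(1)}$. Moreover, for some constant $T=\omega^{O(1)}$, it is NP-hard to distinguish optimal makespan at most $T$ from optimal makespan greater than $\omega T$ on these graphs.*

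**Theorem 3.** *There is a constant $\kappa'>0$ such that, unless NP = ZPP, no polynomial-time algorithm approximates flowtime within a factor of $\kappa'\log|V|/\log\log|V|$ on three-layer grid maps of maximum degree three.*

Section IV proves Theorems 1 and 2, and Section V proves Theorem 3.

### B. Constraint Systems

A *constraint system* of arity $q$ has variables with values in an alphabet $\Sigma$ and a list of constraints. A constraint $c$ has $q$ *positions*, filled by variables $x_{c,1},\dots,x_{c,q}$, and a set $A_c\subseteq\Sigma^q$ of *allowed tuples*. A variable may fill several positions of a constraint. In that case, we discard all tuples that give it different values.

A *label* is a pair $(x,\sigma)$ of a variable and a value. A set of labels *covers* $c$ if, for some $a\in A_c$, it contains $(x_{c,j},a_j)$ for all $j$.

We use two published results.

**Fact 1** ([15], [16]; see [17, Section 1] for this form). *There are constants $q_0$ and $b_0$ with the following property. Given a 3-CNF formula $\varphi$ of size $n$ and a number $\delta$ with $2^{-\sqrt{\log n}}\le\delta\le1/2$, one can compute in time $n^{O(1)}$ a constraint system of arity $q_0$ with $|\Sigma|\le\delta^{-b_0}$. The system is satisfiable if $\varphi$ is. Otherwise, every assignment satisfies at most a $\delta$ fraction of its constraints.*

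**Fact 2** (expanders; take [22, Lemma 2.1], add loops, and take powers). *For every $\eta\in(0,1/2]$, there is a degree $D_0=\eta^{-O(1)}$ such that one can construct in polynomial time, on any given number of vertices, a $D_0$-regular multigraph whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\eta,\eta]$. In particular, if a set contains a $\mu$ fraction of the vertices, then a random directed edge has both ends in the set with probability at most $\mu^2+\eta\mu$.*

The next lemma is a form of known regularization results [19]. We prove it for completeness.

**Lemma 1.** *There are integers $q\ge2$ and $b\ge1$ with the following property. Given a 3-CNF formula $\varphi$ of sufficiently large size $n$ and an integer $2\le r\le\log n$, one can compute in time $n^{O(1)}$ a constraint system of arity $q$ with $N$ variables and $M$ constraints such that:*

1. *$n\le N\le M$, every variable fills exactly $d$ positions (so $dN=qM$), and $d,|\Sigma|\le r^b$.*
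2. *If $\varphi$ is satisfiable, then so is the system.*
3. *If $\varphi$ is unsatisfiable, then every set of at most $r^3N$ labels covers at most $M/4$ constraints.*

*Proof.* Set
$$q=2q_0,\qquad \theta=\frac1{8(8qr^3)^q},\qquad \eta=\frac{\theta}{4q_0},\qquad \delta=\frac{\theta\eta^{q_0}}2 .$$
Since $\delta\ge r^{-O(1)}$, Fact 1 applies for large $n$. Call its output the old system. By repeating all constraints equally often, we may assume that it has at least $n$ constraints.

The new variables are the positions $(c,j)$ of the old system. The *cloud* of an old variable is the set of positions that it fills. Put an expander from Fact 2 on every cloud, and number the edges leaving each vertex from $1$ to $D_0$. By repeating edges, we may assume that $D_0\ge q_0$.

For every old constraint $c$ and every $i\le D_0$, create a new constraint. For each $j\le q_0$, it reads $(c,j)$ and the $i$-th neighbor of $(c,j)$. It requires that each of these pairs agrees and that the $q_0$ common values form an allowed tuple of $c$. Every new variable fills $d=2D_0$ positions. Properties 1 and 2 follow.

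Let $\varphi$ be unsatisfiable, and fix an assignment to the new variables. A value is *popular* in a cloud if at least an $\eta$ fraction of the cloud takes it. By Fact 2, a random directed edge of a cloud has the same unpopular value at both ends with probability at most $2\eta$. Hence, at most a $2q_0\eta=\theta/2$ fraction of the new constraints read such an edge.

Every other satisfied new constraint comes from an old constraint that has an allowed tuple of popular values. Give each old variable a random popular value of its cloud, or any value if there is none. A cloud has at most $1/\eta$ popular values, so each such old constraint is satisfied with probability at least $\eta^{q_0}$. These constraints thus form at most a $\delta/\eta^{q_0}=\theta/2$ fraction of the old system. Therefore, no assignment satisfies more than $\theta M$ new constraints.

Now take a set of at most $r^3N$ labels. At most $N/(8q)$ variables have more than $8qr^3$ labels in the set. They occur in at most $dN/(8q)=M/8$ constraints. Choosing a random one of its labels for every variable that has one satisfies each other covered constraint with probability at least $(8qr^3)^{-q}$. There are thus at most $\theta M(8qr^3)^q=M/8$ other covered constraints. ∎

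In the rest of the paper, we fix the system of Lemma 1 and name its variables $1,\dots,N$. We assume that
$$r^{Cr}\le n \tag{1}$$
for a sufficiently large absolute constant $C$. For large $n$, this permits any constant $r\ge2$. It also permits $r=\lfloor\log n/(C\log\log n)\rfloor$.

## IV. The Belt Reduction

The reduction has two levels. The high level represents the allowed tuples as routes in a graph with only $N$ vertices. The low level turns this graph into a fully occupied MAPF instance.

### A. High Level: Labeled Routes

The *bundle* of a constraint $c$ is a graph with a first and a second *terminal*. For every $a\in A_c$, it has a *route*, which is a path with $q$ edges from the first terminal to the second. The routes are internally vertex-disjoint. The $j$-th edge of the route for $a$ has label $(x_{c,j},a_j)$. A bundle has at most $p=2+qr^{bq}$ vertices. Let $D=2pr^b$.

We place all bundles on a common set of $N$ *hubs* $u_1,\dots,u_N$. The vertices of one bundle go to distinct hubs, while different bundles may share hubs. Let $\Gamma$ be the resulting union, in which every edge belongs to one bundle.

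**Lemma 2.** *One can place the bundles in polynomial time so that every hub lies in at most $D$ bundles, and every simple path of $\Gamma$ with at most $r$ edges between the two terminals of a bundle is a route of that bundle.*

*Proof.* Place the bundles one at a time. Let $I$ be the bipartite incidence graph of the hubs and the bundles placed so far. For the next bundle, choose hubs that each lie in fewer than $D$ bundles and have pairwise distance greater than $2r$ in $I$.

A greedy choice succeeds. At most $pM/D\le N/2$ hubs already lie in $D$ bundles. At most $(Dp)^{r+1}$ hubs are within distance $2r$ of any one hub. Finally, $p(Dp)^{r+1}<N/2$ by (1).

The final graph $I$ has no cycle of length at most $2r+2$. Otherwise, removing the last-placed bundle from the cycle would leave a path of length at most $2r$ between two of its hubs, contrary to their choice.

Suppose that a simple path with at most $r$ edges between the terminals of $c$ uses an edge of another bundle. A maximal subpath of such edges joins two distinct hubs of $c$. It yields a walk of length at most $2r$ between them in $I$ that avoids $c$. This gives a cycle of length at most $2r+2$ through $c$, a contradiction. The path thus stays in the bundle and is a route. ∎

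### B. Low Level: Corridors, Belts and Rings

Let
$$L=2D,\qquad \tau=rL,\qquad T=6qL.$$
A *wire* is a path with $\tau+1$ edges whose internal locations are new. The graph $G$ consists of the hubs, $N$ further locations $z_1,\dots,z_N$ called *drivers*, and the following parts.

**Corridors and ports:** Let $e$ be an edge of $\Gamma$ whose route traverses it from hub $u$ to hub $u'$. Create a *port* $e^-$ adjacent to $u$ and a port $e^+$ adjacent to $u'$. Join them by a new path with $L$ edges, called the *corridor* of $e$. For each constraint $c$, also create ports $\alpha_c$ and $\beta_c$ adjacent to its first and second terminal, respectively.

**Tethers:** Every port is adjacent to exactly one hub $u_i$. Join the port to $z_i$ by a wire, called its *tether*.

**Belts:** For each label $(i,\sigma)$ that occurs in $\Gamma$, list its edges as $e_1,\dots,e_k$. Add wires from $z_i$ to $e_1^-$, from $e_j^+$ to $e_{j+1}^-$ for all $j<k$, and from $e_k^+$ to $z_i$. These wires and the $k$ corridors form a cycle, called the *belt* of the label.

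**Rings:** Let $W$ be the smallest integer such that $MW$ is at least the number of locations created so far. Then $W\ge2$. For each constraint $c$, add new locations $y_{c,1},\dots,y_{c,W}$ and the cycle $\beta_c,y_{c,1},\dots,y_{c,W},\beta_c$, called the *ring* of $c$.

Put an agent on every location. The agent on $\alpha_c$ is the *courier* of $c$. The goals are given by the cyclic shifts
$$\alpha_c\to y_{c,1}\to y_{c,2}\to\dots\to y_{c,W}\to\alpha_c ,$$
where each arrow leads from the start of an agent to its goal. The goal of every other agent is its start.

The construction takes polynomial time, and $n\le|V|\le2MW$. A hub is adjacent to at most $D(|\Sigma|^q+2)$ ports. A driver has at most that many tethers and at most $2|\Sigma|$ belt wires. All other locations have degree at most four. The maximum degree is thus $r^{O(1)}$.

### C. Properties of the Reduction

**Lemma 3.** *If $\varphi$ is satisfiable, then the MAPF instance has a solution with makespan at most $T$, and thus flowtime at most $|V|T$.*

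*Proof.* Fix a satisfying assignment. It selects one label for each variable and one route in each bundle. We first describe a sequence $\Pi$ of timesteps that takes every courier from $\alpha_c$ to $\beta_c$ along its selected route. It alternates $q+1$ transfer phases with $q$ ride phases.

In a *transfer phase*, every courier moves from its current port $o$ to the next port $o'$ on its way. Both ports are adjacent to the same hub $u_i$. The path $o,u_i,o'$ and the two tethers form a cycle through $z_i$. Rotating this cycle twice performs the transfer.

Each hub serves its at most $D$ couriers one after another. Transfer cycles at different hubs are vertex-disjoint, so all hubs work in parallel. A transfer cycle contains no other courier, since every other courier is on one of its own ports or on another hub. The phase takes at most $2D=L$ timesteps.

At the start of a *ride phase*, every courier is on a port $e^-$ such that the label of $e$ is selected. The belts of the selected labels are vertex-disjoint, since they belong to different variables. Rotate all of them forward $L$ times. This takes each courier from $e^-$ to $e^+$.

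The sequence $\Pi$ has at most $(2q+1)L$ timesteps and never involves a location $y_{c,j}$. The solution executes $\Pi$, rotates every ring once from $\beta_c$ toward $y_{c,1}$, and then executes $\Pi$ backward.

The ring rotation takes the courier of $c$ to $y_{c,1}$ and the agent on $y_{c,j}$ to $y_{c,j+1}$ for $j<W$. These agents do not move again. It takes the agent on $y_{c,W}$ to $\beta_c$, from where the reversed sequence carries it to $\alpha_c$. Every other agent is outside all rings when they rotate, so it returns to its start. The makespan is at most $(4q+2)L+1\le T$. ∎

**Lemma 4.** *If $\varphi$ is unsatisfiable, then every solution to the two-goal version has makespan greater than $\tau$ and flowtime greater than $\frac38|V|\tau$.*

*Proof.* Fix a solution. Call a label *active* in a timestep if some agent traverses an edge of one of its corridors in that timestep.

*Few labels are active at once.* Let $F$ be the set of the $2N$ hubs and drivers. For each label with a belt, the belt without its driver is a path. Together with the internal locations of the tethers of its ports, this path forms a tree. The tree is a connected component of $G-F$, and different labels give different components.

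Since the instance is fully occupied, every traversed corridor edge lies on a rotating cycle. This cycle is not contained in a tree, so it meets $F$. If it has $f\ge1$ locations in $F$, then deleting them leaves at most $f$ paths. Each path lies in one component of $G-F$, so the cycle makes at most $f$ labels active. The cycles that rotate in one timestep are vertex-disjoint. Hence, at most $2N$ labels are active in each timestep.

Call a label *open* if it is active in at least $L$ of the first $\tau$ timesteps. There are at most $2N\tau/L=2rN\le r^3N$ open labels. By Lemma 1, they leave at least $3M/4$ constraints uncovered.

*Uncovered constraints cause delay.* Suppose that some agent travels from $\alpha_c$ to $\beta_c$ within the first $\tau$ timesteps. The edges that it traverses contain a simple path $P$ from $\alpha_c$ to $\beta_c$ with at most $\tau$ edges.

The path $P$ uses no edge of a wire, since it would then use all $\tau+1$ of them. It uses no edge of a ring, since a ring is attached to the rest of $G$ at only one location. Without the wires and the ring edges, the part of $G$ reachable from $\alpha_c$ lies in a subdivision of $\Gamma$ with pendant ports $\alpha_{c'}$ and $\beta_{c'}$. Thus, $P$ corresponds to a simple path of $\Gamma$ between the terminals of $c$ with at most $\tau/L=r$ edges.

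By Lemma 2, this path is a route of $c$. The agent traverses the $L$ edges of each of its corridors in $L$ different timesteps. All labels of the route are therefore open, and $c$ is covered.

*Cost.* Let $c$ be uncovered. The agent assigned the task $\langle\alpha_c,y_{c,1}\rangle$ must travel from $\alpha_c$ to $\beta_c$ and afterward traverse an edge of the ring of $c$. It traverses that edge after time $\tau$, so the makespan exceeds $\tau$.

The ring is the only cycle containing that edge, so the ring rotates after time $\tau$. Hence, the $W$ agents that are on $y_{c,1},\dots,y_{c,W}$ at time $\tau$ all move later and have finish times greater than $\tau$. These groups of agents are disjoint for different $c$. The flowtime exceeds $\frac34MW\tau\ge\frac38|V|\tau$. ∎

*Proof of Theorems 1 and 2.* By Lemmas 3 and 4, the gap between the two cases is greater than $\tau/T=r/(6q)$ for makespan and greater than $3\tau/(8T)=r/(16q)$ for flowtime. An $r/(16q)$-approximation for either objective thus decides whether $\varphi$ is satisfiable.

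For Theorem 1, take $r=\lfloor\log n/(C\log\log n)\rfloor$ and use $n\le|V|\le n^{O(1)}$. For Theorem 2, take $r=\lceil16q\omega\rceil$. The number $T$ depends only on $r$, and both $T$ and the maximum degree are $r^{O(1)}$. ∎

### D. Example

Suppose that a system over $\{0,1\}$ contains the constraints $x_1=x_2$ and $x_2\ne x_3$. The routes of the first bundle have the label sequences $(x_1,0),(x_2,0)$ and $(x_1,1),(x_2,1)$. Those of the second have $(x_2,0),(x_3,1)$ and $(x_2,1),(x_3,0)$.

Under the assignment $(0,0,1)$, three belts serve both couriers. The belt of $(x_2,0)$ has a corridor in each bundle, but its wires are too long to serve as a shortcut between them. If the two couriers chose routes with different values of $x_2$, their corridors would lie on four belts. Lemma 4 shows that the total number of belts used grows at most linearly with the time available.

## V. Extension to Grid Maps

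We now prove Theorem 3. Belts are replaced with *gates*, which are narrow passages filled with agents that are already at their goals. The cost of disturbing these agents is shared by everyone who passes through the gate.

### A. High Level: Random Gates

Let
$$h=n,\qquad H=r^2h,\qquad K=b(q+2)+10,\qquad k=qK.$$
Create $H$ gates for every label. Create $|\Sigma|H$ *demands* for every constraint, for a total of $R=M|\Sigma|H$ demands.

A demand of constraint $c$ has one *route* for every $a\in A_c$. The route is a sequence of $k$ *visits*, divided into $q$ *blocks* of $K$ visits. The $j$-th block has label $(x_{c,j},a_j)$. Assign every visit, independently and uniformly at random, to a gate with the label of its block. A set of gates *contains* a block if it contains the gates of all its visits.

Let $I$ be the bipartite multigraph of demands and gates with one edge for every visit. Delete every demand that lies on a cycle of $I$ with at most $r$ demands. Two parallel edges count as a cycle, so the visits of each remaining demand have distinct gates.

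**Lemma 5.** *For large $n$, the following both hold with probability at least $2/3$:*

1. *Every set of at most $2h$ gates with a common label contains fewer than $h$ blocks.*
2. *At most $R/4$ demands are deleted.*

*Proof.* A label has at most $\Delta H$ blocks, where $\Delta=d|\Sigma|^{q+1}\le r^{b(q+2)}$. A fixed set of $2h$ of its gates contains a given block with probability $(2/r^2)^K\le r^{-K}$. Property 1 thus fails for this label with probability at most
$$\binom H{2h}\binom{\Delta H}{h}r^{-Kh}\le\Big(\frac{e^3}4\,r^6\Delta\,r^{-K}\Big)^h\le2^{-h}.$$
There are $n^{O(1)}$ labels, so Property 1 fails with probability $o(1)$.

A demand has at most $p'=k|\Sigma|^q$ visits, and a label has at most $K\Delta H$ visits. A cycle with $j$ demands is described by distinct visits $v_1,v_1',\dots,v_j,v_j'$. Here, $v_i$ and $v_i'$ belong to the same demand, and $v_i'$ and $v_{i+1}$ have the same label and the same gate, with indices taken cyclically.

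For a fixed first demand, at most $(p')^{j+1}(K\Delta H)^{j-1}$ sequences satisfy the conditions on demands and labels. Each satisfies the $j$ independent conditions on gates with probability $H^{-j}$. A demand is therefore deleted with probability at most
$$\frac1H\sum_{j=1}^r(p'K\Delta)^{j+1}\le\frac1{16},$$
where we used (1). By Markov's inequality, Property 2 fails with probability at most $1/4$. ∎

From now on, demands, routes, blocks and visits refer to those that remain.

### B. Low Level: The Grid Map

Let $\ell=d|\Sigma|$, so that $\ell NH=qR$. The map consists of paths of two kinds, called nodes and links.

**Nodes:** The node of a gate has, from left to right, $\ell$ *parking* cells, one *entry* cell for each of its visits, $\ell$ consecutive *guard* cells, and one *exit* cell for each of its visits. Each demand $w$ has a source node with a cell $\alpha_w$ and a sink node with a cell $\beta_w$. Both have one further cell for each route of $w$.

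Call the entry cells, exit cells and route cells *attachment cells*. Insert a spacer cell after each attachment cell. Lay all nodes along the first coordinate axis, with an unused cell between consecutive nodes. Let $\nu$ be the number of cells that they span.

**Agents:** Every guard cell holds a *guard* whose goal is that cell. Every demand $w$ has a courier with start $\alpha_w$ and goal $\beta_w$. Let $m$ be the number of agents, and redefine $L=10m\nu$.

**Links:** Each route has $k+1$ links. They join its cell in the source node to the entry cell of its first visit, the exit cell of each visit to the entry cell of the next, and the exit cell of its last visit to its cell in the sink node. Each attachment cell belongs to exactly one link, so there are at most $\nu$ links.

Number the links. If link $j$ joins $(x,0,0)$ and $(x',0,0)$, let $y=L+2j$ and draw it along the straight segments
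$$(x,0,0)\to(x,y,0)\to(x,y,2)\to(x',y,2)\to(x',y,0)\to(x',0,0).$$
Its length is between $L$ and $3L$.

Different attachment cells have first coordinates at least two apart. Different links have values of $y$ at least two apart. The drawing therefore creates no unintended intersections or adjacencies. It is a three-layer grid map of maximum degree three with $n\le|V|\le n^{O(1)}$.

### C. Properties of the Reduction

**Lemma 6.** *If $\varphi$ is satisfiable, then, for every outcome of the random choices, the MAPF instance has a solution with flowtime at most $(q+1)(4k+7)RL$.*

*Proof.* A satisfying assignment selects $N$ labels and one route of every demand. First, move the guards of the $NH$ gates with selected labels into their parking cells, one at a time and preserving their order. This takes at most $L$ timesteps.

The couriers then follow their selected routes in alternating phases. In a node phase, they move one at a time through their current node, each stopping on the first internal cell of its next link or at its goal. In a link phase, they move simultaneously to the last internal cells of their links. No two couriers share a link, so there are no collisions. There are $k+2$ node phases of at most $L$ timesteps and $k+1$ link phases of at most $3L$ timesteps.

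Finally, the guards return in at most $L$ timesteps. The makespan is at most $(4k+7)L$. At most $R+\ell NH=(q+1)R$ agents move, and all others have finish time zero. ∎

Large girth alone does not confine a short path to a route in this map. A path can bypass a gate by making a detour through two routes of another demand. To handle such detours, call a set $S$ of gates *closed* if no block has exactly one gate outside $S$.

**Lemma 7.** *Let $S$ be closed. Let $P$ be a simple path from $\alpha_w$ to $\beta_w$ that uses at most $r$ links and no guard cell of a gate outside $S$. Then some route of $w$ has all its gates in $S$.*

*Proof.* If $P$ uses an edge of a link, then it uses the whole link. Let $J$ be the subgraph of $I$ formed by all gates, the demands that own a link of $P$, and all visits of these demands. It has at most $r$ demands, so it is a forest.

We first show that $P$ uses either both or neither of the two links at each visit. It suffices to consider a visit $v$ in $J$, say of demand $w'$. Take the component of $w'$ in $J-v$. Let $Y$ consist of the cells in the nodes of its gates and demands and the internal cells of the links of its demands.

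Since $v$ is the only edge of $J$ leaving this component, the edges of $P$ with exactly one end in $Y$ are those that attach a link to the entry or exit cell of $v$. The ends of $P$ belong to the same demand, so they are both inside or both outside $Y$. Thus, $P$ uses an even number of these two attaching edges, as claimed.

Consequently, $P$ uses all or none of the links of each route. Call a route *used* in the first case. Let $J'$ consist of the edges of $J$ that are visits of used routes to gates outside $S$, together with their endpoints.

Every demand in $J'$ has degree at least two, since $S$ is closed and so no route has exactly one gate outside $S$. Every gate in $J'$ also has degree at least two. Indeed, $P$ uses a link at one of its entry cells and cannot pass its guard cells, so $P$ uses a link at a second entry cell as well.

Since $J'$ is a forest, it must be empty. The first link of $P$ belongs to a route of $w$. This route is used, so all its gates are in $S$. ∎

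**Lemma 8.** *If $\varphi$ is unsatisfiable and both properties of Lemma 5 hold, then every solution to the two-goal version has flowtime greater than $rRL/4$.*

*Proof.* Suppose that a solution has flowtime at most $rRL/4$. Call a demand $w$ *fast* if the agent assigned the task $\langle\alpha_w,\beta_w\rangle$ finishes by time $rL$. At least $3R/4$ demands remain, and at most $R/4$ of them are not fast. At least $R/2$ demands are thus fast.

For each fast demand $w$, choose a simple path $P_w$ from $\alpha_w$ to $\beta_w$ among the edges that its agent traverses after first visiting $\alpha_w$. It uses at most $r$ links. Let $B$ be the set of gates that have a guard cell on some $P_w$.

A path $P_w$ that contains one guard cell of a gate contains all $\ell$ of them. The agent of $w$ occupies each of them at some time at least $L$, since it must first traverse a link. The agent whose task ends at such a cell finishes after that time. Hence, $|B|\ell L\le rRL/4$, which gives
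$$|B|\le rNH=r^3Nh.$$
Call a label *heavy* if at least $h$ of its gates are in $B$, and *light* otherwise. At most $r^3N$ labels are heavy.

Starting from $B$, repeatedly add a gate that is the only missing gate of some block. This ends with a closed set $S$. For a light label, fewer than $h$ gates are added. Otherwise, just after the $h$-th addition, fewer than $2h$ gates of this label would contain $h$ different blocks, contrary to Lemma 5.

Thus, $S$ has fewer than $2h$ gates of each light label. By Lemma 5 again, it contains fewer than $h$ blocks of each light label. In total, it contains fewer than $N|\Sigma|h\le R/r^2\le R/4$ blocks with light labels.

By Lemma 7, every fast demand has a route whose blocks are all contained in $S$. Fewer than $R/4$ demands have such a route with a light label, since each block belongs to one demand. For every other fast demand, the heavy labels cover its constraint. By Lemma 1, this accounts for at most $(M/4)|\Sigma|H=R/4$ demands. Fewer than $R/2$ demands are therefore fast, a contradiction. ∎

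*Proof of Theorem 3.* Take $r=\lfloor\log n/(C\log\log n)\rfloor$. Suppose that a polynomial-time algorithm has approximation factor at most $r/(4(q+1)(4k+7))$ on the constructed instances. This quantity is $\Omega(\log|V|/\log\log|V|)$.

Accept $\varphi$ if the algorithm returns a solution with flowtime at most $rRL/4$. By Lemma 6, a satisfiable formula is always accepted. By Lemmas 5 and 8, an unsatisfiable formula is rejected with probability at least $2/3$. Hence, NP $\subseteq$ coRP, which implies NP = ZPP. ∎

In the solution of Lemma 6, agents move only into cells that are already empty. The proof of Lemma 8 uses only vertex collisions. Theorem 3 therefore holds whether or not following, rotations or swaps are allowed.

## VI. Conclusion and Future Work

We proved that makespan and flowtime are NP-hard to approximate within $\Omega(\log|V|/\log\log|V|)$ on general undirected graphs, for MAPF and for MG-TAPF with two goal locations per task. Unless P = NP, no fixed suboptimality factor gives an algorithm for all such instances a polynomial worst-case runtime. For flowtime, the same order of hardness holds on three-layer grid maps of maximum degree three, unless NP = ZPP.

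Our reductions do not settle whether planar grid maps with obstacles admit constant-factor approximations. They also do not settle whether makespan has a constant-factor approximation for each fixed degree bound, although Theorem 2 shows that such a factor must grow polynomially with the degree unless P = NP. A further question is whether MAPF has a polylogarithmic approximation on all graphs.
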